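\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bP}{\mathbf P}
\newcommand{\bD}{\mathbf D}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bB}{\mathbf B}
\newcommand{\bS}{\mathbf S}
\newcommand{\one}{\mathbf 1}

\title{Do Parallel Active Subspaces Agree? Global Linear Convergence and a Sharp Penalty Threshold for Rank-Constrained Tensor ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Active Subspace Decomposition (PASD) keeps $N$ low-rank copies of a tensor, one for each unfolding, and pulls them together by an alternating direction method of multipliers (ADMM) whose penalty grows by a factor $\rho$ per iteration. The standard convergence argument needs bounded multipliers, but in the parallel setting it bounds only their sum. We show that the individual multipliers have a sharp threshold at $\rho=N/(N-1)$. Among runs whose limit attains the prescribed ranks, they are always bounded below the threshold, and above it they grow exponentially on an open set of inputs. Nevertheless, for every $\rho>1$ and every input, the copies converge linearly to one feasible tensor. No incoherence, singular value gap or good initialization is needed, and the limit may be rank deficient. The constants depend only on $N$, $\rho$ and the ranks. For a general family of unfoldings, such a uniform estimate holds for all ranks if and only if no two unfoldings cross, so it also covers the tensor train and hierarchical Tucker formats.
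\end{abstract}

\section{Introduction}

Multiway data are often modeled as a tensor of low rank plus sparse gross errors, and tensor robust principal component analysis (TRPCA) seeks to separate the two. Since low rank refers to several unfoldings at once, many algorithms keep one copy of the tensor per unfolding and reconcile the copies by ADMM~\cite{GQ}.

Jiang and Ng~\cite{JN} made this scheme scalable. Their PASD method confines each copy to a small active subspace~\cite{LY}, moves that subspace by one Procrustes step per iteration, and multiplies the penalty $\mu$ by a constant $\rho>1$. Their convergence proof follows the matrix case~\cite{LCM,LY}: the multipliers are bounded, so the steps have length $O(1/\mu^k)$ and are summable.

Running the subspaces in parallel changes this argument. With one copy, the multiplier is a subgradient of the $\ell_1$ norm. With $N$ copies, only the \emph{sum} of the multipliers is. The proof of \cite[Lemma 4.2]{JN} passes from the sum to its terms without justification, and the nuclear norms do not fill the gap, because they control a multiplier only inside its own active subspace. So we ask: do the parallel copies converge to a common tensor, and how fast may the penalty grow? Our answers are as follows.

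\begin{itemize}
\item For every $\rho>1$ and every input, the copies converge to a common tensor at a linear rate that does not depend on the data or its size (Theorem~\ref{main}).
\item The same uniform estimate holds for every cross-free family of unfoldings. For every other family it fails for some choice of ranks.
\item If the subspaces of the mode unfoldings are computed by truncated singular value decompositions (SVDs), the iteration count is nearly linear in the sum of the ranks (Theorem~\ref{poly}).
\item At limits of maximal rank we find the exact threshold $\rho=N/(N-1)$ for bounded multipliers, and the exact worst-case rate above it (Theorems~\ref{rate} and~\ref{sharp}). In particular, the bounded-multiplier argument cannot be repaired for general $\rho$ and $N$.
\end{itemize}

Section 2 fixes notation and reviews earlier work. Section 3 describes the algorithm, Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. The proofs are in the appendices.

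\section{Notations and Preliminaries}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros.

\subsection{Tensor Basics}

Tensors lie in $\mathbb R^{I_1\times\cdots\times I_d}$, where all $I_i\ge2$, and have $p=\prod_i I_i$ entries. A \emph{split} divides the modes into two nonempty \emph{sides}, which index the rows and the columns of an unfolding. We fix $N\ge2$ splits and write $\X_{(n)}$ for the $n$th unfolding of $\X$. The \emph{mode unfoldings} are the case $N=d$ with row sides $\{1\},\dots,\{N\}$.

Bold letters denote $N$-tuples of tensors, such as $\bZ=(Z_1,\dots,Z_N)$, with $\|\bZ\|^2=\sum_n\|Z_n\|^2$. In matrix products, $Z_n$ stands for its $n$th unfolding. In a formula involving tuples, a single tensor $\X$ stands for $(\X,\dots,\X)$. The orthogonal projector $Q$ replaces every component of a tuple by the mean of the components, and $Q^\perp=I-Q$.

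\subsection{Tensor Decompositions and Ranks}

Two splits \emph{cross} if each side of one meets each side of the other. A family without a crossing pair is \emph{cross-free}. The families defining the Tucker, tensor train and hierarchical Tucker ranks are cross-free. We use the following standard truncation bound~\cite{DDV,Gr,Os}.

\begin{lemma}\label{trunc}
Let the splits be cross-free. For every $\X$ and all integers $j_n\ge0$ there is a tensor $\hat\X$ with $\operatorname{rank}\hat\X_{(n)}\le j_n$ for all $n$ and
$\|\X-\hat\X\|^2\le\sum_n\sum_{i>j_n}\sigma_i(\X_{(n)})^2$.
\end{lemma}

\begin{proof}
For each split take the side that avoids mode 1. These sides are pairwise nested or disjoint. Let $H_n$ act on the $n$th side by projecting onto $j_n$ leading singular vectors of $\X$, and apply the $H_n$ to $\X$ in order of nonincreasing number of modes. Every projector applied after $H_n$ acts within one side of split $n$, so it preserves the $n$th rank bound. The error bound follows by iterating $\|\X-H\X'\|^2\le\|\X-H\X\|^2+\|\X-\X'\|^2$.
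\end{proof}

\subsection{Related work}

The bounded-multiplier argument is due to Lin, Chen and Ma~\cite{LCM}, and Liu and Yan~\cite{LY} adapted it to a single active subspace. Chan, Wang and Elgendy~\cite{CWE} prove convergence with an increasing penalty for denoisers whose displacement tends to zero uniformly as the penalty grows. A rank truncation does not have this property. Goldfarb and Qin~\cite{GQ} propose an ADMM for TRPCA with hard rank constraints, but their global convergence theorems concern the convex models.

The standard theory of nonconvex ADMM~\cite{LP,WYZ} controls the multipliers through a smooth block. Yuan~\cite{Yu} needs only a Lipschitz convex block, but modifies the iteration and requires the matrix of that block to be surjective. Here that matrix is $\E\mapsto(\E,\dots,\E)$, which is not. The recent work~\cite{FP} treats nonsmooth problems with fixed parameters under a subtransversality condition. For projection and splitting methods with a rank constraint, the results of~\cite{Lu,GG} are local. We know of no earlier unconditional convergence theorem for the iterates of PASD.

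Our proofs borrow several ideas: the Douglas--Rachford form of ADMM~\cite{EB}, quasi-Fej\'er estimates~\cite{Co}, the curvature bound for matrices of fixed rank~\cite{KL}, and the reduction of the Douglas--Rachford iteration for two subspaces to principal angles~\cite{BB}. The main additional step is to compare the iterates with a tensor of \emph{lower} rank, chosen at a gap in the singular values.

\section{The Method}

\subsection{Parallel Active Subspace Decomposition}

Let $\T$ be the data and let $\lambda_n\ge0$. Let $R_n\ge1$ be at most the number of rows of the $n$th unfolding, and put $R=\sum_nR_n$. The model is
\begin{equation}\label{model}
\min\ \sum_{n=1}^N\lambda_n\|V_n\|_*+\|\E\|_1
\quad\text{s.t.}\quad (\T-\E)_{(n)}=U_nV_n,\quad U_n^TU_n=I_{R_n}\quad(1\le n\le N).
\end{equation}
For the mode unfoldings this is the model of~\cite{JN}.

\subsection{ADMM Algorithm}

We write $\X=\T-\E$, $\mu^k=\mu^0\rho^k$ with $\mu^0>0$ and $\rho>1$, and $\gamma=1/\rho$. The pseudocode in~\cite{JN} caps the penalty at $10^{10}$, while the proofs there let it tend to infinity. We follow the proofs. Below, $\operatorname{SVT}_\tau$ soft-thresholds singular values and $\operatorname{prox}_\tau$ soft-thresholds entries.

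\medskip\noindent\textbf{Algorithm 1 (PASD).} Start from $\X^0=\T$, $V_n^0=0$ and $\bZ^0=\bY^0=0$, with $U_n^0$ the first $R_n$ columns of the identity. For $k=0,1,\dots$, put $\bG^k=\X^k+\bY^k/\mu^k$ and compute
\begin{align*}
U_n^{k+1}&\in\operatorname*{arg\,min}_{U^TU=I}\|UV_n^k-G_n^k\|,\\
V_n^{k+1}&=\operatorname{SVT}_{\lambda_n/\mu^k}\big((U_n^{k+1})^TG_n^k\big),\qquad Z_n^{k+1}=U_n^{k+1}V_n^{k+1},\\
\X^{k+1}&=\T-\operatorname{prox}_{1/(N\mu^k)}\Big(\frac1N\sum_n\big(\T-Z_n^{k+1}+Y_n^k/\mu^k\big)\Big),\\
\bY^{k+1}&=\bY^k+\mu^k(\X^{k+1}-\bZ^{k+1}).
\end{align*}

The stopping test is that all entries of $\X^k-\bZ^k$ are smaller than $\varepsilon$ in absolute value. We analyze the infinite sequence. We call the first line the \emph{Procrustes rule}. We also allow the \emph{SVD rule}, in which $U_n^{k+1}$ consists of $R_n$ leading left singular vectors of $G_n^k$. With $\lambda_n=0$, the SVD rule gives ADMM for the rank-constrained model of~\cite{GQ}. Unless stated otherwise, our results hold for both rules and for every way of breaking ties.

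\section{Theoretical Analysis}

Throughout, $C,C_0,C_1$ denote constants that depend only on $N$ and $\rho$.

\subsection{Convergence Analysis}

Decompose $\bG^k=\bP^k+\bD^k$ into the kept part $P_n^k=U_n^{k+1}(U_n^{k+1})^TG_n^k$ and the discarded part $D_n^k$. We measure progress by
\[
r_k=\|\bG^k-\bZ^k\|+2\|Q^\perp\bG^k\|+\delta_k,\qquad
\delta_k=\frac{3\sqrt{p/N}+(\sum_n\lambda_n^2R_n)^{1/2}}{\mu^k}.
\]
Thus $r_0=\sqrt N\|\T\|+\delta_0$. The first lemma exhibits PASD as a damped Douglas--Rachford iteration with summable errors.

\begin{lemma}\label{basic}
Let $\tilde\bZ^k=\bZ^k$ under the Procrustes rule and $\tilde\bZ^k=\bP^k$ under the SVD rule.
\begin{itemize}
\item[(a)] $\bG^{k+1}=Q\bP^k+\gamma Q^\perp\bD^k+\Xi^k$ with $\|\Xi^k\|\le\delta_k$.
\item[(b)] $(D_n^k)^TP_n^k=0$, $\ \tilde Z_n^k(D_n^k)^T=0$ and $\|\bD^k\|\le\|\bG^k-\bZ^k\|$.
\item[(c)] $r_{k+1}\le\|Q^\perp\bG^k\|+4\|\bD^k\|+5\delta_k\le r_k/2+4\|\bD^k\|+5\delta_k$.
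\item[(d)] $\|\X^k-\bZ^k\|\le r_k$, $\ \|\bY^k\|\le\mu^kr_k$ and $\|\X^{k+1}-\X^k\|\le\|\bD^k\|+\delta_k\le r_k$. Under the Procrustes rule, also $\|V_n^{k+1}-V_n^k\|\le r_k$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{main}
Let $\rho>1$.
\begin{description}
\item[(I)] For any splits, $\sum_kr_k^2\le Cr_0^2$. In particular, the stopping test is eventually met.
\item[(II)] If the splits are cross-free, there are $\Gamma<\infty$ and $\theta<1$, depending only on $N$, $\rho$ and $R$, such that every run satisfies
\begin{equation}\label{lin}
r_l\le\Gamma\theta^{\,l-k}r_k\qquad(l\ge k\ge0).
\end{equation}
Consequently $\X^k,Z_1^k,\dots,Z_N^k$ converge linearly to a common tensor $\X^\infty$ with $\operatorname{rank}\X^\infty_{(n)}\le R_n$, and $\|\X^k-\X^\infty\|\le\Gamma\theta^kr_0/(1-\theta)$. Under the Procrustes rule the $V_n^k$ also converge linearly.
\item[(III)] If two splits cross, there are ranks $R_n$ for which \eqref{lin} does not hold with any $\Gamma$ and $\theta<1$ independent of $\T$.
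\end{description}
\end{theorem}

Part (II) establishes the conclusions of \cite[Theorem 4.1]{JN}, together with a rate, and uses no bound on the individual multipliers. The proofs are in Appendices A and B.

\subsection{Complexity Analysis}

By \eqref{lin}, the number of iterations is logarithmic in $r_0/\varepsilon$. Our general bounds on $\Gamma$ and $1/(1-\theta)$ are doubly exponential in $R$. Under the SVD rule for mode unfoldings, the Gram matrices of the iterates decrease in the semidefinite order, up to the errors $\Xi^k$, and this gives a much better bound.

\begin{theorem}\label{poly}
For the mode unfoldings and the SVD rule, every run satisfies
\[
r_l^2\le CR\Big(1-\frac1{CR}\Big)^{l-k}r_k^2\qquad(l\ge k\ge0).
\]
Hence the stopping test is met within $O\big(R\log(2+Rr_0/\varepsilon)\big)$ iterations, with a constant depending only on $N$ and $\rho$.
\end{theorem}

The proof is in Appendix C.

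\subsection{Multiplier Analysis}

Let $q$ be the largest modulus of a root of
\begin{equation}\label{char}
t^2-c(1+\gamma)t+c\gamma
\end{equation}
when $c=1-1/N$. For $0\le c<1$ the roots are either complex, of modulus $\sqrt{c\gamma}$, or real and in $[0,1)$, and their largest modulus increases with $c$. It is always at least $\sqrt{c\gamma}$, and the roots are complex when $0<c<\gamma$. Therefore
\[
q<\gamma\ \text{ if }\ \rho<\frac N{N-1},\qquad\qquad q>\gamma\ \text{ if }\ \rho>\frac N{N-1}.
\]

\begin{theorem}\label{rate}
Let the splits be cross-free, and suppose that $\operatorname{rank}\X^\infty_{(n)}=R_n$ for all $n$. Then $r_k=O(\theta^k)$ for every $\theta\in[\gamma,1)$ with $\theta>q$. In particular, if $\rho<N/(N-1)$, then $r_k=O(\rho^{-k})$ and all the multipliers are bounded.
\end{theorem}

Since $V_n^0=0$, the first Procrustes problem has a constant objective. In the next theorem we break this tie by $U_n^1=U_n^0$.

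\begin{theorem}\label{sharp}
Consider the mode unfoldings with $N\ge3$. Let $(R_1,\dots,R_N)$ be the Tucker rank of some tensor, with $R_1<I_1$ and $R_1<\prod_{n>1}R_n$; for example, $2\le R_1=\dots=R_N<\min_nI_n$. Let $\rho>N/(N-1)$, and let $\mu^0$ and the $\lambda_n$ be arbitrary. Then there is a nonempty open set of inputs $\T$ for which $\X^\infty$ has Tucker rank $(R_1,\dots,R_N)$ and
\[
\limsup_{k\to\infty}\|\X^k-\bZ^k\|^{1/k}=q,\qquad\qquad
\limsup_{k\to\infty}\|\bY^k\|^{1/k}=\rho q>1.
\]
\end{theorem}

The proofs are in Appendices D and E. The slowest component is one that a single copy discards and the other $N-1$ copies keep. It decays like $q^k$, while the penalty that multiplies it grows like $\rho^k$.

\section{Examples and Discussions}

\subsection{Choice of the Growth Factor}

The threshold is $3/2$ for third-order tensors and $4/3$ for fourth-order tensors. The value $\rho=1.1$ of~\cite{JN} is below it for $N\le10$ and above it for $N\ge12$.

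Bounded multipliers and fast agreement call for different values of $\rho$. As $\gamma$ increases, $q$ decreases while the roots of \eqref{char} are real, and increases once they are complex. Its minimum is therefore at the double root:
\[
\rho=\frac{\sqrt N+1}{\sqrt N-1},\qquad q=1-\frac1{\sqrt N}.
\]
This $\rho$ lies above the threshold. Beyond it, faster penalty growth makes the worst-case rate at limits of maximal rank \emph{slower}, and $q\to1-1/N$ as $\rho\to\infty$.

\subsection{Other Objectives and Optimality}

The two norms in \eqref{model} enter our proofs only through the bounds \eqref{two}, which say that each proximal step moves its argument by $O(1/\mu^k)$. After changing the constant in $\delta_k$, all the results therefore hold for any Lipschitz loss on $\E$ and any Lipschitz penalties on the $V_n$, convex or not.

The limit is feasible, but it need not minimize \eqref{model}. Take the mode unfoldings, the Procrustes rule with $U_n^1=U_n^0$, $R_n=1$, $\Lambda=\sum_n\lambda_n<1$ and $\T=\alpha(e_1^{\otimes N}+2e_2^{\otimes N})$ with $\alpha$ large. By induction and Lemma~\ref{basic}(a), the iterates are supported on these two entries, $U_n^k=e_1$, and the first entry of $G_n^k$ stays within $\delta_0/(1-\gamma)$ of $\alpha$. The limit is a multiple of $e_1^{\otimes N}$ and has objective at least $(2+\Lambda)\alpha$. The feasible tensor $2\alpha e_2^{\otimes N}$ has the smaller objective $(1+2\Lambda)\alpha$.

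\section{Conclusions}

The parallel copies in PASD always converge linearly to a common tensor, even when their multipliers diverge. The reason is geometric: for cross-free unfoldings, being close to each rank constraint implies being close to all of them at once, at every rank. We have not determined whether the Procrustes rule admits constants polynomial in $R$. Nor have we settled the boundedness of the multipliers at rank-deficient limits or at $\rho=N/(N-1)$.

\appendix

\section{Proof of Lemma \ref{basic}}

(a) Put $\bB^k=\mu^k(\bP^k-\bZ^{k+1})$. Thresholding changes at most $R_n$ singular values, each by at most $\lambda_n/\mu^k$. The $\X$-step puts every entry of $\sum_nY_n^k$ in $[-1,1]$. Hence
\begin{equation}\label{two}
\|\bB^k\|^2\le\sum_n\lambda_n^2R_n,\qquad\|Q\bY^k\|\le\sqrt{p/N}.
\end{equation}
The multiplier update reads $\bY^{k+1}/\mu^k=\bD^k+\bB^k/\mu^k+\X^{k+1}-\X^k$. Applying $Q^\perp$ and $Q$ gives
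\begin{equation}\label{split}
Q^\perp\bY^{k+1}=Q^\perp(\mu^k\bD^k+\bB^k),\qquad
\X^{k+1}-\X^k=-Q\bD^k+Q(\bY^{k+1}-\bB^k)/\mu^k.
\end{equation}
Insert these identities and $\X^k=Q\bG^k-Q\bY^k/\mu^k$ into $\bG^{k+1}=\X^{k+1}+\gamma\bY^{k+1}/\mu^k$. We obtain (a) with
\[
\mu^k\Xi^k=(1+\gamma)Q\bY^{k+1}-Q\bY^k+(\gamma Q^\perp-Q)\bB^k .
\]

(b) The first identity is clear. Under the SVD rule the other two claims follow from the SVD and the Eckart--Young theorem. Under the Procrustes rule, $U=U_n^{k+1}$ maximizes $\langle U,G_n^k(V_n^k)^T\rangle$. If $\sum_i\sigma_iu_iv_i^T$ is an SVD of $G_n^k(V_n^k)^T$, the maximum is $\sum_i\sigma_i$, and attaining it forces $Uv_i=u_i$ whenever $\sigma_i>0$. Thus $D_n^k(V_n^k)^T=(I-UU^T)G_n^k(V_n^k)^T=0$, and so $Z_n^k(D_n^k)^T=0$. Finally, $\|D_n^k\|^2=\langle G_n^k,D_n^k\rangle=\langle G_n^k-Z_n^k,D_n^k\rangle$.

(c) By (a), $\|Q^\perp\bG^{k+1}\|\le\|\bD^k\|+\delta_k$ and
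\[
\bG^{k+1}-\bZ^{k+1}=-Q^\perp\bG^k+(1+\gamma)Q^\perp\bD^k+\Xi^k+\bB^k/\mu^k .
\]
The claim follows from the triangle inequality.

(d) We have $\bY^k/\mu^k=Q^\perp\bG^k+Q\bY^k/\mu^k$ and $\X^k-\bZ^k=\bG^k-\bZ^k-\bY^k/\mu^k$, which give the first two bounds. The third follows from \eqref{split} and (b). For the last one, write
$V_n^{k+1}-V_n^k=(U_n^{k+1})^T(G_n^k-U_n^{k+1}V_n^k-B_n^k/\mu^k)$
and note that $\|G_n^k-U_n^{k+1}V_n^k\|\le\|G_n^k-Z_n^k\|$ by optimality. \qed

\section{Proof of Theorem \ref{main}}

We have $\sum_{i\ge k}\delta_i\le r_k/(1-\gamma)$. Together with Lemma~\ref{basic}(c) and the triangle inequality in $\ell_2$, this gives
\begin{equation}\label{sum}
\sum_{i=k}^lr_i^2\le C_0\Big(r_k^2+\sum_{i=k}^{l-1}\|\bD^i\|^2\Big)\qquad(l\ge k).
\end{equation}
We need two more lemmas. Put $\kappa=1-\gamma^2$ and $\tilde\bG^i=Q\bP^i+\gamma Q^\perp\bD^i$.

\begin{lemma}\label{fejer}
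Suppose that nonnegative numbers satisfy $u_{i+1}\le v_i+\delta_i$ and $v_i^2\le u_i^2-b_i+\epsilon_i$ for $k\le i<l$. Then, with sums over $k\le i<l$,
\[
u_l^2+\sum b_i\le\Big(\big(u_k^2+\textstyle\sum\epsilon_i\big)^{1/2}+\sum\delta_i\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $w_i=(u_i^2+\sum_{k\le j<i}b_j+\sum_{i\le j<l}\epsilon_j)^{1/2}$. For $s\ge0$ the function $x\mapsto\sqrt{x^2+s}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence $w_{i+1}\le w_i+\delta_i$.
\end{proof}

\begin{lemma}\label{energy}
Suppose that all nonzero singular values of the unfoldings $\hat\X_{(n)}$ are at least $\sigma$, and put $u_i=\|\bG^i-\hat\X\|$. Then
\[
\|\tilde\bG^i-\hat\X\|^2\le u_i^2-\kappa\|\bD^i\|^2+\epsilon_i,\qquad \epsilon_i=2r_i(u_i+r_i)^2/\sigma .
\]
If $\hat\X=0$, the inequality holds with $\epsilon_i=0$.
\end{lemma}

\begin{proof}
Drop the index $i$. Since $\langle\bP,\bD\rangle=0$,
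\[
\|\tilde\bG-\hat\X\|^2\le\|\bP-\hat\X\|^2+\gamma^2\|\bD\|^2=u^2-\kappa\|\bD\|^2+2\langle\hat\X,\bD\rangle .
\]
Let $F=\hat\X_{(n)}$ and let $F^+$ be its pseudoinverse, so that $\|F^+\|_2\le1/\sigma$. The two orthogonality relations in Lemma~\ref{basic}(b) give
\[
\langle F,D_n\rangle=\operatorname{tr}(D_n^TFF^+F)=\operatorname{tr}\big(D_n^T(F-P_n)F^+(F-\tilde Z_n)\big).
\]
Both $\bP$ and $\tilde\bZ$ are within $r$ of $\bG$, hence within $u+r$ of $\hat\X$. Summing over $n$ and using Cauchy--Schwarz, we get $|\langle\hat\X,\bD\rangle|\le r(u+r)^2/\sigma$.
\end{proof}

\noindent\textbf{Part (I).} Apply the two lemmas with $\hat\X=0$. Since $u_0\le r_0$, we get $\sum_i\|\bD^i\|^2\le Cr_0^2$. Now use \eqref{sum}.

\medskip\noindent\textbf{Part (II).} Define
\[
C_1=\Big(2+\sqrt N+\frac1{1-\gamma}\Big)^2,\qquad M^2=\max\{C_1,\ C_0(1+C_1/\kappa)\},\qquad K=48M^4 .
\]
Fix $k$. We show that $r_k$ is halved within a bounded number of steps.

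\emph{Step 1: choice of a comparison tensor.} For integers $0\le j_n\le R_n$ let
\[
a^2=r_k^2+\sum_n\sum_{i>j_n}\sigma_i(\X^k_{(n)})^2,\qquad A=a/r_k\ge1 .
\]
Start with $j_n=R_n$. Then $A^2\le2$, because $\operatorname{rank}Z_n^k\le R_n$ and $\|\X^k-\bZ^k\|\le r_k$. As long as some $n$ has $j_n\ge1$ and $\sigma_{j_n}(\X^k_{(n)})<KAa$, decrease that $j_n$ by one and update $a$ and $A$. Each update replaces $A^2$ by at most $A^2+K^2A^4$, and there are at most $R$ updates. So the procedure ends with $A\le A_*$, where $A_*$ depends only on $K$ and $R$.

For the final $j_n$, Lemma~\ref{trunc} gives $\hat\X$ with $\operatorname{rank}\hat\X_{(n)}\le j_n$ and $\|\X^k-\hat\X\|\le a$. By Weyl's inequality, every nonzero singular value of every $\hat\X_{(n)}$ is at least $KAa-a$, hence at least $\sigma:=KAa/2$. Put $u_i=\|\bG^i-\hat\X\|$. By Lemma~\ref{basic}(d), $u_k\le(1+\sqrt N)a$.

\emph{Step 2: an estimate on a finite window.} Let $\ell=\lceil4M^2A^2\rceil$, so that $\sqrt\ell\le3MA$. We claim that
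\begin{equation}\label{window}
u_l\le Ma\qquad\text{and}\qquad\sum_{i=k}^lr_i^2\le M^2a^2\qquad(k\le l\le k+\ell).
\end{equation}
Assume this for all indices in $[k,l)$. By Cauchy--Schwarz, the errors in Lemma~\ref{energy} satisfy
\[
\sum_{i=k}^{l-1}\epsilon_i\le\frac{8M^2a^2}{\sigma}\sqrt\ell\,Ma\le\frac{48M^4}{K}a^2=a^2 .
\]
Lemmas~\ref{basic}(a) and~\ref{fejer} now give $u_l^2+\kappa\sum_{i=k}^{l-1}\|\bD^i\|^2\le C_1a^2$. By \eqref{sum} and the choice of $M$, the claim holds at $l$.

\emph{Step 3: contraction.} By \eqref{window}, some $k'\in(k,k+\ell]$ has $r_{k'}^2\le M^2a^2/\ell\le r_k^2/4$. Moreover, $r_i\le MA_*r_k$ throughout the window. Restarting the argument at $k'$, and so on, proves \eqref{lin} with
\[
\Gamma=2MA_*,\qquad\theta=2^{-1/\lceil4M^2A_*^2\rceil}.
\]
The remaining assertions follow from Lemma~\ref{basic}(d) and the closedness of the rank constraints.

\medskip\noindent\textbf{Part (III).} Let splits 1 and 2 cross. They divide the modes into four nonempty groups. Choose one mode from each group and number these modes so that split 1 separates $\{1,2\}$ from $\{3,4\}$ and split 2 separates $\{1,3\}$ from $\{2,4\}$. Take $R_1=3$ and $R_2=1$. For $n>2$ let $R_n$ be the number of rows of the $n$th unfolding.

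For $0<t<1$ put $F=\operatorname{diag}(1,t)$ and $\alpha=\delta_0/t^2$. Let $\T_{i_1i_2i_3i_41\cdots1}=\alpha F_{i_1i_3}F_{i_2i_4}$ for $i_1,\dots,i_4\in\{1,2\}$, with all other entries zero. Then $\T_{(2)}$ has rank one, and $\T_{(1)}$ has nonzero singular values $\alpha(1,t,t,t^2)$. Both rules allow $U_n^1$ to consist of leading singular vectors, and this choice gives $\|\bD^0\|=\delta_0$. By Lemma~\ref{basic}, $r_1\le9\delta_0$ and $\|\X^1-\T\|\le2\delta_0$. If \eqref{lin} held uniformly, the iterates would converge to a feasible tensor whose distance from $\T$ is bounded independently of $t$.

However, a feasible $\X$ has $\operatorname{rank}\X_{(2)}\le1$, so $\X_{(1)}$ is a Kronecker product of two matrices, up to the order of its rows and columns. The product of their ranks is at most 3, so one of them has rank at most one. Therefore $\X$ has rank at most one when unfolded with either the group of mode 1 or the group of mode 2 as its row side. In both of these unfoldings $\T$ has second singular value at least $\alpha t$. Hence $\|\X-\T\|\ge\delta_0/t$, a contradiction as $t\to0$. \qed

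\section{Proof of Theorem \ref{poly}}

For a tuple $\bS$, let $\bS_{[m]}$ consist of the mode-$m$ unfoldings of all its components, placed side by side. Put $A_m(\bS)=\bS_{[m]}\bS_{[m]}^T$. The projector $Q$ acts on $\bS_{[m]}$ from the right, so $A_m(Q\bS+Q^\perp\bS')=A_m(Q\bS)+A_m(Q^\perp\bS')$.

At any iteration we also have $\bP_{[m]}\bD_{[m]}^T=0$. Indeed, component $m$ contributes zero by the SVD rule. For $n\ne m$, an orthogonal projector on mode $n$ fixes $P_n$ and annihilates $D_n$, and it acts on mode-$m$ unfoldings from the right. Consequently
\begin{equation}\label{gram}
A_m(\bG)-A_m(\tilde\bG)=A_m(Q^\perp\bP)+A_m(Q\bD)+\kappa A_m(Q^\perp\bD)\succeq\kappa D_mD_m^T .
\end{equation}
Let $H_m^i=I-U_m^{i+1}(U_m^{i+1})^T$ and $\mathbf W=Q^\perp\bG^i$. As tensors, $G_n^i=G_m^i+W_n-W_m$. Hence
\begin{equation}\label{tail}
\|H_m^i\bG^i_{[m]}\|\le\sqrt N\big(\|\bD^i\|+2\|\mathbf W\|\big)\le\sqrt N\,r_i .
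\end{equation}

\emph{Step 1: the residual cannot grow much.} Fix $k$ and $m$, and let $t_i$ be the distance from $\bG^i_{[m]}$ to the matrices of rank at most $R_m$. By \eqref{gram} and Lemma~\ref{basic}(a), $t_{i+1}\le t_i+\delta_i$. By \eqref{tail}, $t_k\le\sqrt Nr_k$. Since $G_m^i$ is a submatrix of $\bG^i_{[m]}$, we get $\|D_m^i\|\le t_i\le Cr_k$ for $i\ge k$. This holds for every $m$, so Lemma~\ref{basic}(c) gives $r_i\le M'r_k$ for all $i\ge k$, where $M'$ depends only on $N$ and $\rho$.

\emph{Step 2: a potential.} Put $s=\sqrt NM'r_k$ and
\[
\Phi(\bS)=\min_H\big(\|H\bS_{[m]}\|^2+s^2\|I-H\|^2\big)^{1/2}.
\]
The minimizer is $H=s^2(A_m(\bS)+s^2I)^{-1}$. It satisfies $\|H\|_2\le1$, so $\Phi$ is $1$-Lipschitz. It also satisfies $(I-H)^2\preceq A_m(\bS)/(4s^2)$. Take $\bS=\bG^i$ with $i\ge k$. Since $D_m^i=H_m^iD_m^i$, \eqref{tail} gives
\[
\|(I-H)D_m^i\|\le\frac{\|(\bG^i_{[m]})^TD_m^i\|}{2s}\le\frac{\sqrt Nr_i}{2s}\|D_m^i\|\le\frac12\|D_m^i\| .
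\]
Thus $\|HD_m^i\|\ge\|D_m^i\|/2$. Using this $H$ as a candidate for $\tilde\bG^i$ and applying \eqref{gram}, we obtain
\[
\Phi(\tilde\bG^i)^2\le\Phi(\bG^i)^2-\frac\kappa4\|D_m^i\|^2 .
\]
The candidate $H_m^k$ gives $\Phi(\bG^k)^2\le Nr_k^2+s^2R_m$. So Lemma~\ref{fejer} yields $\sum_{i\ge k}\|D_m^i\|^2\le CR_mr_k^2$.

Summing over $m$ and using \eqref{sum}, we find that $\Sigma_k:=\sum_{i\ge k}r_i^2\le CRr_k^2$ for every $k$. Therefore $\Sigma_{k+1}=\Sigma_k-r_k^2\le(1-1/(CR))\Sigma_k$, and the theorem follows from $r_l^2\le\Sigma_l$. \qed

\section{Proof of Theorem \ref{rate}}

\begin{lemma}\label{pert}
Let $F$ have rank $j$ and $\sigma_j(F)\ge\sigma$. Let $F'$ have rank at most $j$ and $\|F'-F\|\le\eta$. Let $L,K$ be the orthogonal projectors onto the column and row spaces of $F$, and $L',K'$ those of $F'$. Then $\|L-L'\|_2$ and $\|K-K'\|_2$ are at most $\eta/\sigma$, and $\|(I-L)F'(I-K)\|\le\eta^2/\sigma$.
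\end{lemma}

\begin{proof}
The projector bounds are trivial if $\eta\ge\sigma$. Otherwise the ranks are equal, and $\|L-L'\|_2=\|(I-L')L\|_2=\|(I-L')(F-F')F^+\|_2\le\eta/\sigma$. The same argument applies to the rows. Finally, $(I-L)F'(I-K)=(L'-L)(F'-F)(I-K)$.
\end{proof}

Let $\sigma=\min_n\sigma_{R_n}(\X^\infty_{(n)})>0$. Let $L_n$ and $K_n$ be the projectors onto the column and row spaces of $\X^\infty_{(n)}$, viewed as commuting operators on tensors that act on the two sides of split $n$. Put $\Pi_n=(I-L_n)(I-K_n)$, let $\Pi$ act on tuples by $(\Pi\bS)_n=\Pi_nS_n$, and set $\bS^k=\bG^k-\X^\infty$. In this appendix $k\ge1$, and the constants in $O(\cdot)$ depend on $\T$ only through an upper bound on $r_1$ and a lower bound on $\sigma$.

Suppose that $r_k=O(\theta^k)$ for some $\theta<1$. We show that $r_k=O(\vartheta^k)$ for every $\vartheta\in[\gamma,1)$ with $\vartheta>\max(q,\theta^2)$. Starting from Theorem~\ref{main}(II), finitely many such improvements give the stated rate. The bound on the multipliers then follows from Lemma~\ref{basic}(d).

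\emph{Step 1: linearization.} By Lemma~\ref{basic}, the tuples $\bG^k,\bP^k,\bZ^k$ are within $O(\theta^k)$ of $\X^\infty$. By Lemma~\ref{pert}, $\Pi\bP^k$ and $\Pi\bZ^k$ are $O(\theta^{2k}/\sigma)$. The columns of $D_n^k$ are orthogonal to those of $P_n^k$, and its rows are orthogonal to those of $\tilde Z_n^k$. So the projector bounds give $\bD^k-\Pi\bD^k=O(\theta^{2k}/\sigma)$. Since $\Pi\X^\infty=0$, it follows that
\begin{equation}\label{linear}
\bD^k=\Pi\bS^k+O(\theta^{2k}/\sigma),\qquad
\bS^{k+1}=\big(Q(I-\Pi)+\gamma Q^\perp\Pi\big)\bS^k+\Xi^k+O(\theta^{2k}/\sigma).
\end{equation}

\emph{Step 2: the $\Pi_n$ commute.} Let $n\ne m$. Some side of split $n$ is disjoint from some side of split $m$. After exchanging the letters $L$ and $K$ if necessary, $L_n$ and $L_m$ act on these sides, and so they commute. The operator $K_n$ projects onto the span of slices of $\X^\infty$, each of which is fixed by $L_m$. Hence $L_mK_n=K_n=K_nL_m$, and likewise with $n$ and $m$ exchanged. Therefore $\Pi_n\Pi_m=(I-L_n)(I-L_m)=\Pi_m\Pi_n$.

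\emph{Step 3: the spectrum.} Choose an orthonormal basis of common eigenvectors of the $\Pi_n$. For a basis tensor $\A$, let $J=\{n:\Pi_n\A=\A\}$ and $g^k=(\langle S_n^k,\A\rangle)_n\in\mathbb R^N$. Then
\[
g^{k+1}=\Psi_Jg^k+O(\gamma^k+\theta^{2k}),\qquad\Psi_J=Q(I-\Pi_J)+\gamma Q^\perp\Pi_J,
\]
where $Q$ now averages coordinates and $\Pi_J$ keeps the coordinates in $J$. We claim that $g^k=O(\vartheta^k)$.

If $J$ is empty, then $\Psi_J=Q$, so $Q^\perp g^{k+1}$ and $Q(g^{k+1}-g^k)$ are $O(\vartheta^k)$. The claim follows because $g^k\to0$. Otherwise $\mathbb R^N$ is the orthogonal sum of three invariant subspaces.

\begin{itemize}
\item On the zero-sum vectors supported off $J$, the map $\Psi_J$ vanishes. This component of $g^k$ is $O(\vartheta^k)$.
\item On the span of the indicator vectors $\one_J$ and $\one_{J^c}$, with $c=1-|J|/N$, we have
\[
\Psi_J\one_{J^c}=c\one_J+c\one_{J^c},\qquad\Psi_J\one_J=\gamma c\one_J-\gamma(1-c)\one_{J^c}.
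\]
The eigenvalues are roots of \eqref{char} with $c\le1-1/N$. Their moduli are at most $q<\vartheta$, so this component is $O(\vartheta^k)$.
\item Let $h$ be a zero-sum vector supported in $J$. The definition of $\bG^k$ and the multiplier update give
\[
h\cdot g^k=\frac1{\mu^k}\sum_nh_n\langle Y_n^k,\A\rangle=-\sum_{i=1}^k\gamma^{k-i+1}\sum_nh_n\langle\Pi_nZ_n^i,\A\rangle .
\]
By Step 1 this is $O(\sum_{i\le k}\gamma^{k-i}\theta^{2i})$, which is $O(\vartheta^k)$ because $\gamma\le\vartheta$ and $\theta^2<\vartheta$.
\end{itemize}

Thus $\bS^k=O(\vartheta^k)$. By \eqref{linear}, both $\bD^k$ and $Q^\perp\bG^k=Q^\perp\bS^k$ are $O(\vartheta^k)$. Lemma~\ref{basic}(c) gives $r_k=O(\vartheta^k)$. \qed

\section{Proof of Theorem \ref{sharp}}

Here $q>\gamma$. Let $\Psi=\Psi_{\{1\}}$, and let $\omega$ be a root of \eqref{char}, for $c=1-1/N$, with $|\omega|=q$. Choose a nonzero complex linear functional $f$ with $f\circ\Psi=\omega f$ that vanishes on the first and third subspaces of Appendix D. The all-ones vector $\one$ and its image $\Psi\one$ span the second subspace, so $f(\one)\ne0$. Normalize so that $f(\one)=1$, and put $\beta=3+\|f\|\delta_0/(q-\gamma)$.

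\emph{Step 1: the inputs.} Let $\X_0$ have Tucker rank $(R_1,\dots,R_N)$ and be supported in the leading $R_1\times\dots\times R_N$ block. Since $R_1<\prod_{n>1}R_n$, there is a unit tensor $v$, supported in the leading $R_2\times\dots\times R_N$ block, that is orthogonal to the rows of $(\X_0)_{(1)}$. Put $\A_0=e_{R_1+1}\otimes v$. We consider the open ball
\[
\T=\alpha\X_0+\T',\qquad\|\T'-\beta\A_0\|<1,
\]
for a large $\alpha$. Below, the constants in $O(\cdot)$ do not depend on $\alpha$, $\T'$ or $k$.

Under either rule $\|\bD^0\|\le\sqrt N\|\T'\|$. By Lemma~\ref{basic}(c,d), $r_1=O(1)$ and $\X^1=\alpha\X_0+O(1)$. By \eqref{lin}, $\X^\infty=\alpha\X_0+O(1)$. So for large $\alpha$ the limit has Tucker rank $(R_1,\dots,R_N)$, and $1/\sigma=O(1/\alpha)$. By Lemma~\ref{pert}, its projectors $L_n,K_n$ are within $O(1/\alpha)$ of those of $\X_0$.

The orthogonal projector $(I-L_1)(L_2\cdots L_N-K_1)$ would fix $\A_0$ if it were formed from $\X_0$. Form it from $\X^\infty$, apply it to $\A_0$ and normalize. This gives a unit tensor $\A=\A_0+O(1/\alpha)$ with $\Pi_1\A=\A$ and $\Pi_n\A=0$ for $n>1$.

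\emph{Step 2: the slow component persists.} Let $g^k=(\langle S_n^k,\A\rangle)_n$ for $k\ge0$, and put $\tau=\langle\T',\A_0\rangle>\beta-1$. By Lemma~\ref{pert}, $\Pi_1(\alpha\X_0)=O(1/\alpha)$. Hence $g^0=\tau\one+O(1/\alpha)$.

Fix $\theta\in(q,\sqrt q)$. Appendix D gives $r_k=O(\theta^k)$ for $k\ge1$, uniformly in $\alpha$ and $\T'$. By \eqref{linear},
\[
g^{k+1}=\Psi g^k+\xi^k+O(\theta^{2k}/\alpha),\qquad\|\xi^k\|\le\delta_0\gamma^k .
\]
This also holds at $k=0$. Under the SVD rule the derivation of \eqref{linear} applies unchanged, since $\tilde\bZ^0=\bP^0=\X^\infty+O(1)$. Under the Procrustes rule, $D_n^0$ is the part of $\T'$ whose $n$th index exceeds $R_n$. So $\langle D_n^0,\A\rangle$ equals $\tau+O(1/\alpha)$ for $n=1$ and $O(1/\alpha)$ for $n>1$, and Lemma~\ref{basic}(a) gives the recursion.

Apply $f$ and sum the geometric series. Since $\gamma<q$ and $\theta^2<q$, for $\alpha$ large enough we have, for all $k$,
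\[
|f(g^k)|\ge q^k\Big(\tau-\frac{\|f\|\delta_0}{q-\gamma}-O(1/\alpha)\Big)\ge q^k .
\]
By Lemma~\ref{basic}(d), $\|g^k\|\le C\sum_{i\ge k}r_i$. Hence $\limsup r_k^{1/k}\ge q$, and equality holds by Theorem~\ref{rate}.

\emph{Step 3: multipliers and residuals.} Fix such an input. Lemma~\ref{basic}(d) gives the two upper bounds in the theorem. Let $\gamma<\vartheta<q$. If $\bY^k=O((\rho\vartheta)^k)$, then the identities
\[
\bG^k-\bZ^k=\frac{(1+\rho)\bY^k-\rho\bY^{k-1}}{\mu^k},\qquad Q^\perp\bG^k=\frac{Q^\perp\bY^k}{\mu^k}
\]
give $r_k=O(\vartheta^k)$, contrary to Step 2. If $\X^k-\bZ^k=O(\vartheta^k)$, then summing the multiplier updates gives $\bY^k=O((\rho\vartheta)^k)$, which we have just excluded. This proves both lower bounds. \qed

\end{document}
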